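# Forward-Backward Algorithms with Sampled Gradients: When Strong Convergence Is Possible and What It Costs

Claude

*Autonomous unpublished manuscript*

**Abstract :** With exact gradients, a hybrid projection step makes the forward-backward algorithm strongly convergent, and no Lipschitz constant has to be known. We determine what remains of this in a separable Hilbert space when only unbiased samples of the gradient are available. Suppose that, on bounded sets and up to constants, their norms are stochastically dominated by some member of a given family of integrable random variables. We prove that one method can converge strongly, almost surely, on all solvable convex problems if and only if the family has a common superlinear moment. If it has none, there is a class of quadratic problems on the unit ball of $\ell^2$ that one method solves weakly and no method solves in norm. We also find the cost of strong convergence. If it is required under all tails with a finite $p$-th moment, $1<p<2$, then the best worst-case rate of the objective values under *bounded* noise is $k^{-(1-1/p)}$ instead of $k^{-1/2}$. For $p=2$ the threshold is $(\ln\ln k/k)^{1/2}$, up to an arbitrarily slowly growing factor.

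**Keywords :** forward-backward algorithm; strong convergence; stochastic gradient; heavy tails; Hilbert space.

**2020 Mathematics Subject Classification :** 90C25; 90C15; 62L20; 47J25.

## 1 Introduction

We consider the convex minimization problem

$$\min_{x\in H}\ F(x)=f(x)+g(x), \tag{1.1}$$

where $H$ is a real Hilbert space and $f,g$ are proper, lower semicontinuous and convex. Its solution set is denoted by $\Omega$. The standard tool for (1.1) is the forward-backward iteration

$$x^{k+1}=\operatorname{prox}_{\alpha_k g}\big(x^k-\alpha_k\nabla f(x^k)\big). \tag{1.2}$$

It converges weakly under the usual assumptions. It contains the method of alternating projections, so by Hundal's example [1] it need not converge in norm.

In 2001, Bauschke and Combettes [2], building on work of Haugazeau, formulated a weak-to-strong convergence principle: an extra projection makes Fejér monotone methods strongly convergent. The hybrid method of Nakajo and Takahashi [3] is of this kind. In 2016, Bello Cruz and Nghia [4] used a linesearch to remove the Lipschitz constant of $\nabla f$ from (1.2). In 2019, Kankam, Pholasa and Cholamjiak [5] combined the two ideas.

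**Algorithm 1.1.** *Given $x^k\in\operatorname{dom}g$, find $\alpha_k$ by the linesearch of [4] and put*

$$\begin{cases}
y^k=\operatorname{prox}_{\alpha_k g}(x^k-\alpha_k\nabla f(x^k)),\\
C_k=\{z\in\operatorname{dom}g:\|y^k-z\|\le\|x^k-z\|\},\\
Q_k=\{z\in\operatorname{dom}g:\langle z-x^k,x^0-x^k\rangle\le0\},\\
x^{k+1}=P_{C_k\cap Q_k}(x^0).
\end{cases}$$

They showed that this algorithm and its shrinking projection version converge strongly to $P_\Omega(x^0)$ when $\Omega\neq\emptyset$, $\operatorname{dom}g$ is closed, $\nabla f$ is bounded and uniformly continuous on bounded sets, and $\inf_k\alpha_k>0$. Thus weak convergence can be upgraded without knowing any constant of the problem.

In signal recovery and learning, which motivate [5], gradients are computed from noisy data. Under second moment conditions, stochastic versions of (1.2) converge weakly almost surely [6, 7], and Tikhonov or Halpern terms have been used to select a particular solution [8, 9]. Noise with a moment of order $p\in(1,2)$ is treated in [10–12]. These convergence theorems concern particular iterations. We ask when *any* method can converge strongly, and what it must give up to do so. We work in a separable space, and we assume that on bounded sets the sampled gradients are dominated, up to constants, by some member of a family $\mathcal T$ of integrable random variables.

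Our first result is an exact criterion (Theorem 3.5). A method that converges strongly, almost surely, on all solvable problems exists if and only if there is one function $\varphi\uparrow\infty$ with $\mathbb E[T\varphi(T)]<\infty$ for all $T\in\mathcal T$. The family $\mathcal T$ is arbitrary. The method needs no Lipschitz constant and no noise level, but it uses $\varphi$.

Our second result describes what happens without such a $\varphi$, for example when the noise is only known to be integrable. Consider all linear perturbations of a problem with a bounded feasible set and a bounded subgradient selection. They can be solved weakly exactly when their solutions are unique. They can be solved in norm exactly when all their minimizing sequences converge in norm anyway. Hence the weak-to-strong principle fails, already for quadratic problems (Example 3.6).

Our third result gives the cost (Theorem 3.7). Measure the speed of a method by its worst-case expected objective error on the unit ball after $k$ *bounded* samples. The optimal speed is $k^{-1/2}$ [10]. Requiring almost sure strong convergence changes it as follows.

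| Convergence required for all tails with | Best compatible speed |
|---|---|
| a second moment | $(\ln\ln k/k)^{1/2}$, up to an arbitrarily slowly growing factor |
| a $p$-th moment, $1<p<2$ | $k^{-(1-1/p)}$ |
| a first moment | no such method exists |

The exponent $1-1/p$ is known to be optimal when the noise really is heavy tailed [10]. The new point is that a convergent method pays this price even when the noise is bounded. Our lower bounds hold for all methods, including every stochastic version of Algorithm 1.1, whatever its linesearch and batch sizes.

Several ingredients come from earlier work. The algorithm behind the positive results is the dual averaging form of the forward-backward method, due to Nesterov [13] and Xiao [14], with the standard safeguards of truncation and restarts. Hiding a change of mean in a rare event goes back to Bahadur and Savage [15]. The closest earlier result is that of Dembo and Peres [16], who showed that the hypotheses about a mean that can be decided with finitely many errors depend on whether a moment of order greater than one is assumed. Our iterated logarithm lower bound adapts a phenomenon in sequential testing found by Farrell [17]. Yang [18] proved a related conflict between consistency and minimax rates in model selection. The main new tool is Lemma 3.3, which extracts a moment condition from an arbitrary method.

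Section 2 fixes the model and collects auxiliary facts. Section 3 contains the main results, Section 4 applies them to signal recovery, and Section 5 concludes.

## 2 Preliminaries

Throughout, $H\ne\{0\}$ is a separable real Hilbert space. A *problem* is a pair $(f,g)$ as in (1.1) with $D:=\operatorname{dom}g\subseteq\operatorname{dom}f$ and $\Omega\neq\emptyset$. Differentiability of $f$ is not assumed. For $v\in H$ we put $F_v=F+\langle v,\cdot\rangle$.

For nonnegative random variables, $Y\preceq Z$ means that $\mathbb P(Y>t)\le\mathbb P(Z>t)$ for all $t$. In that case $\mathbb E\psi(Y)\le\mathbb E\psi(Z)$ for every nondecreasing $\psi\ge0$. We write $T^*$ for the nonincreasing function on $(0,1)$ that has the law of $T$.

**Definition 2.1.** An *oracle* for a problem is a measurable map $G(x,\xi)\in H$ of $x\in D$ and a random element $\xi$, such that $\bar G(x):=\mathbb E\,G(x,\xi)\in\partial f(x)$. Given an integrable random variable $T\geq 0$, the oracle *has tail* $T$ if for each bounded $B\subseteq D$ there is $C>0$ with

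$$\|G(x,\xi)\|\preceq C(1+T)\qquad\text{for all }x\in B. \tag{2.1}$$

It is *additive* if $G(x,\xi)=f'(x)+\xi$, where $f'$ is a Borel selection of $\partial f$ on $D$ and $\mathbb E\xi=0$.

An oracle that is bounded on bounded sets has every tail.

**Definition 2.2.** Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. At time $k$, a *method* chooses $w^k\in D$, receives $G(w^k,\xi_k)$ and outputs $x^k\in H$. Its choices are Borel functions of the answers received so far and of an independent random seed. They may depend on $g$ and on the initial point $x^0$ in any way.

The method has *speed* $(r_k)$, where $r_k>0$, if for every $M>0$ there is $C_M>0$ such that

$$\mathbb E F(x^k)-\min F\le C_Mr_k\qquad(k\ge1)$$

whenever $x^0=0$, $g$ is the indicator of the closed unit ball, and $\|G\|\le M$.

The index $k$ counts oracle calls. A method with batches or linesearches repeats its last output while it samples.

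**Definition 2.3.** For $z\in H$, put

$$\rho_F(z)=\lim_{\varepsilon\downarrow0}\ \sup\{\|x-z\|:F(x)\le\min F+\varepsilon\}.$$

We call $F$ *well posed* if $\rho_F(z)=0$ for some $z$, that is, if all minimizing sequences converge in norm to one point.

The number $\rho_F(z)$ is the largest value of $\limsup_k\|x^k-z\|$ over all minimizing sequences. If $F$ has bounded sublevel sets, then $\rho_F$ is finite and $1$-Lipschitz.

**Definition 2.4.** A *gauge* is a nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$ that tends to infinity. It is a *common gauge* for a family $\mathcal T$ if $\mathbb E[T\varphi(T)]<\infty$ for every $T\in\mathcal T$.

The family of all nonnegative integrable random variables has no common gauge. Indeed, take distinct $t_n\ge1$ with $\varphi(t_n)\ge2^n$, let $\mathbb P(T=t_n)=2^{-n}/t_n$, and let $T=0$ otherwise.

The next lemma is a form of the de la Vallée-Poussin criterion.

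**Lemma 2.5.** *A countable union of uniformly integrable families $\mathcal T_1,\mathcal T_2,\dots$ has a common gauge.*

*Proof.* Choose $t_n\uparrow\infty$ with $\mathbb E[T1_{T>t_n}]\le2^{-n}$ for all $T\in\mathcal T_1\cup\dots\cup\mathcal T_n$. Put $\varphi(t)=1+\#\{n:t_n<t\}$. Then $\mathbb E[T\varphi(T)]=\mathbb ET+\sum_n\mathbb E[T1_{T>t_n}]<\infty$. □

**Lemma 2.6.** *Let $R=\|P_\Omega(0)\|$ and*

$$\kappa(\lambda)=\sup_{x\in D}\Big\{\tfrac12\big(R^2-\|x\|^2\big)-\lambda^{-1}\big(F(x)-\min F\big)\Big\}.$$

*Then $0\le\kappa(\lambda)\le R^2/2$, and $\kappa(\lambda)\to0$ as $\lambda\downarrow0$.*

*Proof.* The bounds are clear. If the limit failed, there would be $\eta>0$ and a minimizing sequence with $\|x^n\|^2\le R^2-\eta$. A weak cluster point of it would be a solution of norm less than $R$. □

**Lemma 2.7.** *Let $\varepsilon,\eta>0$, $\|u\|=1$, $v=-\varepsilon u$ and $F(a)\le\min F+\varepsilon\eta$. Then $F_v\ge F_v(a)+\varepsilon\eta$ outside the open half-space*

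$$U=\{x\in H:\langle u,x-a\rangle>-2\eta\}.$$

*Proof.* For $x\notin U$ we have $F_v(x)-F_v(a)=F(x)-F(a)-\varepsilon\langle u,x-a\rangle\ge-\varepsilon\eta+2\varepsilon\eta$. □

**Fact 2.1.** *Let $(M_k)$ be a real martingale with $M_0=0$.*

(i) (Strong law for martingales.) *If $0<\beta_k\uparrow\infty$ and $\sum_k\mathbb E(M_k-M_{k-1})^2/\beta_k^2<\infty$, then $M_k=o(\beta_k)$ almost surely.*

(ii) (Freedman [19].) *If the first $n$ increments are bounded by $\gamma$ in absolute value and their conditional variances have sum at most $V$, then*

$$\mathbb P\Big(\max_{k\le n}|M_k|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2(V+\gamma t)}\Big)\qquad(t>0).$$

We write $L_k=\ln\ln(k+16)$ and $\ell_k=\sqrt{kL_k}$.

## 3 Main Results

We begin with the algorithm that gives all our positive results.

**Algorithm 3.1.** *(step 0) Choose $x^0\in H$ and positive sequences $\lambda_k\to0$ and $\tau_k\to\infty$ such that*

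$$\beta_k:=\lambda_1+\dots+\lambda_k\ge\max\{\sqrt k,\tau_k\}.$$

*Put $\beta_0=0$, $S=0$ and $n=b=k=1$.*

*(step 1) Compute*

$$w=\operatorname{prox}_{(n/\beta_k)g}\big(x^0-S/\beta_k\big). \tag{3.1}$$

*(step 2) If $\|w-x^0\|\le b$, put $w^k=w$. Otherwise restart: put $S=0$, $n=1$, $b\leftarrow b+1$ and $w^k=\operatorname{prox}_{(1/\beta_k)g}(x^0)$.*

*(step 3) Let $G_k=G(w^k,\xi_k)$ if this vector has norm at most $\tau_k$, and $G_k=0$ otherwise. Put $S\leftarrow S+G_k$ and $n\leftarrow n+1$.*

*(step 4) Output $x^k=(w^1+\dots+w^k)/k$, increase $k$ by one and return to (step 1).*

When $g=0$ and there is no restart, $w^{k+1}$ is a convex combination of $x^0$ and $w^k-G_k/\beta_k$. So $x^0$ acts as an anchor, as it does in Algorithm 1.1.

**Theorem 3.1.** *Apply Algorithm 3.1 to a problem whose oracle has tail $T$.*

(i) *In each of the following cases, $x^k\to P_\Omega(x^0)$ in norm almost surely:*

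- (a) *$\mathbb E[T\varphi(T)]<\infty$ for a gauge $\varphi$, $\lambda_k=k^{-1/4}+\varphi(k^{1/16})^{-1/2}$ and $\tau_k=k^{1/8}$;*
- (b) *$\mathbb ET^p<\infty$ with $1<p<2$, and $\beta_k=\tau_k=k^{1/p}$;*
- (c) *$\mathbb ET^2<\infty$, $\beta_k/\ell_k\to\infty$ and $\tau_k=\sqrt{k/L_k}$.*

(ii) *If $D$ is bounded and $\tau_k=k^{1/8}$, then $F(x^k)\to\min F$ almost surely, for every integrable $T$.*

(iii) *For all parameters allowed in (step 0), the algorithm has speed $(\beta_k/k)$.*

*Proof.* After a translation we may take $x^0=0$. Put $\bar x=P_\Omega(0)$, $R=\|\bar x\|$ and

$$e_i=\langle G_i-\bar G(w^i),\bar x-w^i\rangle+\frac{\|G_i\|^2}{2\beta_i}.$$

**Step 1** Derive the basic inequality. Let $s$ be $1$ or the time of a restart. Let $k\ge s$, and suppose that there is no restart at the times $s+1,\dots,k-1$. The function

$$\Psi_k(x)=\sum_{i=s}^{k-1}\langle G_i,x\rangle+(k-s+1)g(x)+\frac{\beta_k}2\|x\|^2$$

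is $\beta_k$-strongly convex. Let $z^k$ be its minimizer. Then $z^s=w^s$. For $k>s$, $z^k$ is the point (3.1), so $z^k=w^k$ unless there is a restart at time $k$. Put

$$\Lambda_k=\Psi_k(\bar x)-\Psi_k(z^k)+g(z^k)-g(\bar x)+\frac{\lambda_k}2\big(\|z^k\|^2-R^2\big).$$

For $s\le i<k$ we have $\Psi_{i+1}=\Psi_i+\langle G_i,\cdot\rangle+g+\frac{\lambda_{i+1}}2\|\cdot\|^2$. Strong convexity, Young's inequality and $\bar G(w^i)\in\partial f(w^i)$ give

$$\begin{aligned}
\Lambda_{i+1}&=\Psi_i(\bar x)-\Psi_i(z^{i+1})+\langle G_i,\bar x-z^{i+1}\rangle\\
&\le\Psi_i(\bar x)-\Psi_i(w^i)+\langle G_i,\bar x-w^i\rangle+\frac{\|G_i\|^2}{2\beta_i}\\
&\le\Psi_i(\bar x)-\Psi_i(w^i)+f(\bar x)-f(w^i)+e_i .
\end{aligned}$$

In other words,

$$\Lambda_{i+1}\le\Lambda_i+e_i-\big(F(w^i)-\min F\big)+\frac{\lambda_i}2\big(R^2-\|w^i\|^2\big). \tag{3.2}$$

Direct substitution gives $\Lambda_s=\frac12\beta_{s-1}(R^2-\|w^s\|^2)$. Put $d_k=\|z^k-\bar x\|$. Since $g$ has a continuous affine minorant and $(\lambda_k)$ is bounded, there is $c>0$, independent of $s$ and $k$, with

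$$\Lambda_k\ge\frac{\beta_k}2d_k^2-c(1+d_k). \tag{3.3}$$

Summing (3.2) and using the function $\kappa$ of Lemma 2.6, we obtain

$$d_k^2\le\frac{\beta_{s-1}}{\beta_k}R^2+\frac2{\beta_k}\Big(c(1+d_k)+\sum_{i=s}^{k-1}\big(e_i+\lambda_i\kappa(\lambda_i)\big)\Big). \tag{3.4}$$

**Step 2** Reduce (i) to an estimate of the errors. For an integer $\nu\ge1$, let $B_\nu=\{x\in D:\|x-\bar x\|\le R+\nu\}$. We claim that $x^k\to\bar x$ on every sample path on which

$$\sum_{i=1}^ke_i1_{\{w^i\in B_\nu\}}=o(\beta_k)\qquad\text{for every }\nu. \tag{3.5}$$

By Lemma 2.6 we also have $\sum_{i\le k}\lambda_i\kappa(\lambda_i)=o(\beta_k)$.

Suppose that there are infinitely many restarts, and take a sufficiently late one, at time $s$. Then $b\ge2R+1$. Moreover, as long as $w^s,\dots,w^{k-1}\in B_1$, (3.4) and (3.5) give

$$d_k^2\le R^2+\tfrac12+\tfrac18(1+d_k).$$

This forces $d_k\le R+1$, because $d>R+1$ implies $d^2-R^2-\frac12\ge d-\frac12\ge\frac14(1+d)$. Hence $z^k\in B_1$ and $\|z^k\|\le b$. By induction there is no further restart, a contradiction.

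So the restarts are finite in number, and $(w^k)$ lies in some $B_\nu$. Apply (3.4) with $s$ the last restart time, or with $s=1$ if there is none. It gives $w^k\to\bar x$, and therefore $x^k\to\bar x$.

**Step 3** Verify (3.5). Fix $\nu$, let $Y=C(1+T)$ be the bound (2.1) for $B_\nu$, and put

$$\mu_i=\mathbb E[Y1_{Y>\tau_i}],\qquad q_i=\mathbb E\min\{Y,\tau_i\}^2 .$$

Write the sum in (3.5) as $A_k+M_k$, where $A_k$ is the sum of the conditional means of its terms given the past, and $M_k$ is a martingale. Since $\|G_i\|\le\tau_i\le\beta_i$, on $\{w^i\in B_\nu\}$ the number $|e_i|$ is at most a constant times $1+\|G_i\|$. Hence, for some constant $K$,

$$|A_k|\le K\sum_{i\le k}\Big(\mu_i+\frac{q_i}{\beta_i}\Big), \tag{3.6}$$

and the $i$-th increment of $M$ is bounded by $K(1+\tau_i)$ and has conditional variance at most $K(1+q_i)$.

In case (a), $\beta_i\ge i^{3/4}$ and $q_i\le i^{1/4}$. For large $i$, the inequality $Y>\tau_i$ implies $T>i^{1/16}$ and $Y\le2CT$. Thus

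$$\mu_i\le\frac{2C\,\mathbb E[T\varphi(T)]}{\varphi(i^{1/16})}=o(\lambda_i),\qquad\frac{q_i}{\beta_i}\le i^{-1/2}=o(\lambda_i).$$

So $A_k=o(\beta_k)$, and Fact 2.1(i) gives $M_k=o(\beta_k)$ almost surely.

In case (b), comparison of sums with integrals gives

$$\sum_i\frac{\mu_i}{\beta_i}\le\frac p{p-1}\,\mathbb EY^p,\qquad\sum_i\frac{q_i}{\beta_i^2}\le\frac2{2-p}\,\mathbb EY^p .$$

Kronecker's lemma gives $A_k=o(\beta_k)$, and Fact 2.1(i) applies again.

In case (c), $\mu_i\le\mathbb EY^2/\tau_i$ and $q_i\le\mathbb EY^2$, so $A_k=O(\ell_k)$. Apply Fact 2.1(ii) with $V=O(n)$ and $\gamma=O(\tau_n)$, and note that $\tau_n\ell_n=n$. For a large constant $K'$ we get

$$\mathbb P\Big(\max_{k\le n}|M_k|\ge K'\ell_n\Big)\le2e^{-2L_n}.$$

These bounds are summable along $n=2^j$. Hence $M_k=O(\ell_k)=o(\beta_k)$ almost surely. This proves (i).

**Step 4** Prove (ii) and (iii). In (ii), there are finitely many restarts and $D=B_\nu$ for some $\nu$. We have $\mu_i\to0$, $q_i/\beta_i\le i^{-1/4}$ and $\sum_i(1+q_i)/i^2<\infty$. By (3.6) and Fact 2.1(i), $\sum_{i\le k}e_i=o(k)$ almost surely. Also $\beta_k=o(k)$, and $\Lambda_k$ is bounded below by (3.3). Summing (3.2) gives $\sum_{i\le k}(F(w^i)-\min F)=o(k)$, and (ii) follows by convexity.

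In the setting of (iii) there is no restart, $R\le1$, $\Lambda_1=0$ and $\Lambda_{k+1}\ge-\lambda_{k+1}/2$. Thus (3.2) yields

$$k\big(\mathbb EF(x^k)-\min F\big)\le\frac{\beta_{k+1}}2+\sum_{i\le k}\Big(2M1_{\{\tau_i<M\}}+\frac{M^2}{2\beta_i}\Big).$$

Since $\tau_i\to\infty$ and $\beta_i\ge\sqrt i$, the right side is at most $C_M\beta_k$. □

We turn to the lower bounds. In the next two lemmas, $x^k$ is any fixed Borel function of $k$ data vectors in $H$ and a random seed. For a measurable $\zeta:(0,1)\to H$, we write $\mathbb P_\zeta$ for the probability when the data are $\zeta(t_1),\zeta(t_2),\dots$, with $t_i$ independent and uniform on $(0,1)$. A step function is understood to have finitely many steps.

The noise is built by repeating one operation. Let $\zeta$ be a step function with mean zero that vanishes on $(0,2\varepsilon)$. Let $0<\pi\le\varepsilon\le\frac12$ and $\|u\|=1$. Let $h\ge0$ be a step function that vanishes near $0$ and outside $(0,\pi)$, with $\int h=\varepsilon$. Put

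$$\zeta'=\zeta+u1_{(\varepsilon,2\varepsilon)},\qquad\zeta^+=\zeta'-uh. \tag{3.7}$$

Then $\zeta'$ has mean $\varepsilon u$ and $\zeta^+$ has mean zero, although they differ only on a set of measure at most $\pi$.

**Lemma 3.2.** *Let $\zeta_0=0$. For $j\ge1$, let $\zeta_j'$ and $\zeta_j$ be the two functions obtained from $\zeta_{j-1}$ by (3.7), with parameters $\varepsilon_j,\pi_j,u_j,h_j$. Suppose that integers $N_j$ and Borel sets $U_j$ satisfy*

$$N_j\pi_j\le2^{-j},\qquad\mathbb P_{\zeta_j'}(x^{N_j}\notin U_j)\le2^{-j}.$$

*Then $\xi=\lim_j\zeta_j$ is integrable with mean zero, and $\mathbb P_\xi$-almost surely $x^{N_j}\in U_j$ for all large $j$.*

*Proof.* The function $\zeta_j$ is nonzero somewhere in $(0,\pi_j)$, so $2\varepsilon_{j+1}\le\pi_j\le\varepsilon_j$. The added pieces have disjoint supports, and $\int\|\xi-\zeta_j\|=2\sum_{i>j}\varepsilon_i\to0$. Thus $\xi$ is integrable with mean zero.

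Moreover, $\xi=\zeta_j'$ on $[\pi_j,1)$. So the first $N_j$ data generated by these two functions coincide with probability at least $1-N_j\pi_j$. Hence $\mathbb P_\xi(x^{N_j}\notin U_j)\le2^{1-j}$, and the Borel–Cantelli lemma applies. □

**Lemma 3.3.** *For each $j\ge1$, let $(v_{j,m})_m$ be nonzero vectors tending to $0$, and let $U_{j,m}$ be Borel sets. Assume that*

$$\lim_{k\to\infty}\mathbb P_\zeta(x^k\in U_{j,m})=1\quad\text{for every step function $\zeta$ with mean }v_{j,m}.$$

*Then there is a gauge $\varphi$ with the following property. For every integrable $T\ge0$ with $\mathbb E[T\varphi(T)]=\infty$, there are a mean zero $\xi$ with $\|\xi\|\preceq1+T$ and integers $N_j,m_j\ge j$ such that, $\mathbb P_\xi$-almost surely, $x^{N_j}\in U_{j,m_j}$ for all large $j$.*

*Proof.* Put $\varepsilon_{j,m}=\|v_{j,m}\|$ and $u_{j,m}=v_{j,m}/\varepsilon_{j,m}$.

**Step 1** List the possible stages of the construction. Call a real step function rational if its values and breakpoints are rational. Let $\mathcal Z$ consist of the functions obtained from $0$ by finitely many operations $\zeta\mapsto\zeta^+$ in which $(\varepsilon,u)$ is one of the pairs $(\varepsilon_{j,m},u_{j,m})$ and $h=\varepsilon h_0/\int h_0$ with $h_0$ rational. The set $\mathcal Z$ is countable, and each member vanishes near $0$.

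Fix $(\zeta,j)$ with $\zeta\in\mathcal Z$. Call $m$ admissible if $m\ge j$, $\varepsilon_{j,m}\le\frac12$, and $\zeta$ vanishes on $(0,2\varepsilon_{j,m})$. All large $m$ are admissible. For admissible $m$, the corresponding $\zeta'$ in (3.7) has mean $v_{j,m}$. So we can fix $N=N(\zeta,j,m)\ge j$ with $\mathbb P_{\zeta'}(x^N\notin U_{j,m})\le2^{-j}$. Put

$$\pi(\zeta,j,m)=\min\{\varepsilon_{j,m},\,2^{-j}/N\}.$$

None of these choices involves $T$.

**Step 2** Define the gauge. Let $\mathcal T(\zeta,j)$ be the family of all $T\ge0$ with

$$\int_0^{\pi(\zeta,j,m)}T^*\le\varepsilon_{j,m}\qquad\text{for every admissible }m. \tag{3.8}$$

Since $T^*$ is nonincreasing, any one of these inequalities bounds $\mathbb ET$ by a constant $K$ on the family. If $m$ is admissible and $t\ge K/\pi(\zeta,j,m)$, Markov's inequality gives

$$\mathbb E[T1_{T>t}]=\int_0^{\mathbb P(T>t)}T^*\le\varepsilon_{j,m}.$$

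So $\mathcal T(\zeta,j)$ is uniformly integrable. By Lemma 2.5, the union of these countably many families has a common gauge $\varphi$.

**Step 3** Construct the noise. Let $\mathbb E[T\varphi(T)]=\infty$, so that $T$ belongs to none of the families. Start with $\zeta_0=0$. Given $\zeta_{j-1}\in\mathcal Z$, choose an admissible $m_j$ for which (3.8) fails for $(\zeta_{j-1},j)$. Let $\varepsilon_j,u_j,N_j,\pi_j$ be the associated quantities.

Since $\int_0^{\pi_j}T^*>\varepsilon_j$, there is a rational step function $h_0$, vanishing near $0$, with $0\le h_0\le T^*1_{(0,\pi_j)}$ and $\int h_0\ge\varepsilon_j$. Use $h_j=\varepsilon_jh_0/\int h_0\le T^*$ in (3.7) to obtain $\zeta_j\in\mathcal Z$. Lemma 3.2 applies with $U_j=U_{j,m_j}$, and $\|\xi\|\le1+T^*$ pointwise. □

Let $F$ have bounded sublevel sets, so that $F_v$ has minimizers for all small $v$. Let $f'$ be a Borel selection of $\partial f$ on $D$. We call a method *consistent near $F$* if there is $\varepsilon_0>0$ with the following property. Whenever $\|v\|\le\varepsilon_0$ and the oracle is $f'(x)+v+\xi$, where $\xi$ has mean zero and takes finitely many values,

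$$\mathbb P(x^k\in U)\to1\quad\text{for every open half-space }U\supseteq\operatorname{argmin}F_v .$$

This holds, for instance, if the method converges weakly to a solution, almost surely, in these situations. The next theorem says that every such method relies on a moment condition, and that without it the method can do as badly as the worst minimizing sequence.

**Theorem 3.4.** *Let $F$ and $f'$ be as above, and let a method be consistent near $F$. There is a gauge $\varphi$, depending on the method and the problem, with the following property. For every integrable $T\ge0$ with $\mathbb E[T\varphi(T)]=\infty$ there is a mean zero $\xi$ with $\|\xi\|\preceq1+T$ such that, under the oracle $f'(x)+\xi$, almost surely*

$$\limsup_{k\to\infty}\|x^k-z\|\ge\rho_F(z)\qquad\text{for all }z\in H. \tag{3.9}$$

*Hence, if $F$ is not well posed, $(x^k)$ almost surely has no strong limit. If $\Omega$ is not a singleton, $\varphi$ and $\xi$ can be chosen so that $(x^k)$ almost surely has no weak limit either.*

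*Proof.* When the answers are $f'(w^k)+\xi_k$, the outputs are fixed Borel functions of the vectors $\xi_k$ and the seed. If these vectors are drawn from a step function with mean $v$, the method is running on $F_v$ with a mean zero noise that takes finitely many values. So consistency provides the hypothesis of Lemma 3.3 for open half-spaces that contain $\operatorname{argmin}F_v$.

Fix $z\in H$. For each $m$, choose a point $a_m$ and a unit vector $u_m$ with

$$F(a_m)\le\min F+\frac{\varepsilon_0}{m^2},\qquad\langle u_m,a_m-z\rangle=\|a_m-z\|\ge\rho_F(z)-\frac1m .$$

Put $v_m=-\varepsilon_0u_m/m$ and $U_m=\{x:\langle u_m,x-a_m\rangle>-2/m\}$. By Lemma 2.7, $U_m\supseteq\operatorname{argmin}F_{v_m}$. Every $x\in U_m$ satisfies $\|x-z\|\ge\rho_F(z)-3/m$. Form such a sequence $(v_m,U_m)_m$ for each $z$ in a countable dense set.

If $\Omega$ contains distinct points $a^+$ and $a^-$, put $u=(a^+-a^-)/\|a^+-a^-\|$. Form two more sequences by the same formulas, with $(a_m,u_m)=(a^+,u)$ and $(a_m,u_m)=(a^-,-u)$.

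List all these sequences, indexed by $j$, so that each occurs infinitely often, and apply Lemma 3.3. Almost surely, (3.9) holds on the dense set. It extends to all $z$ by the triangle inequality and the Lipschitz continuity of $\rho_F$. The two extra sequences give

$$\limsup_k\langle u,x^k\rangle\ge\langle u,a^+\rangle>\langle u,a^-\rangle\ge\liminf_k\langle u,x^k\rangle,$$

which excludes a weak limit. □

The proof is unchanged if the method knows $f$, though not the perturbation $v$, and also observes the sampled values $f(w^k)+\langle\xi_k,w^k\rangle$.

We can now state the main theorem. A method *solves* a class of problems and oracles *strongly* (*weakly*) if, for each member of the class, its outputs almost surely converge in norm (weakly) to a solution.

**Theorem 3.5.** *Let $\mathcal T$ be any nonempty family of nonnegative integrable random variables, and consider oracles that have a tail in $\mathcal T$. The following are equivalent.*

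(i) *$\mathcal T$ has a common gauge.*

(ii) *Some method solves all problems strongly, with limit $P_\Omega(x^0)$.*

(iii) *Some method weakly solves all problems of minimizing a linear function over the unit ball with an additive oracle.*

*Suppose that these conditions fail. Let $(f,g)$ be a problem for which $D$ is bounded and $\partial f$ has a bounded Borel selection on $D$. Then the class $\{F_v:v\in H\}$ can be solved*

- *weakly if and only if every $F_v$ has exactly one minimizer;*
- *strongly if and only if every $F_v$ is well posed.*

*Proof.* Theorem 3.1(i)(a) shows that (i) implies (ii), and (ii) clearly implies (iii). A method as in (iii) is consistent near the indicator of the unit ball, because bounded oracles have every tail. Let $\varphi$ be the gauge given by Theorem 3.4. If some $T\in\mathcal T$ had $\mathbb E[T\varphi(T)]=\infty$, the method would fail to converge weakly for $f=0$ under an additive oracle with tail $T$. So (iii) implies (i).

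For the second part, Theorem 3.1(ii) gives one method that almost surely produces a bounded minimizing sequence for every $F_v$. Such a sequence converges weakly if the minimizer is unique, and strongly if $F_v$ is well posed.

Conversely, a method that solves the class in either sense is consistent near each $F_v$. Fix $v$ and take the gauge $\varphi$ of Theorem 3.4. Since (i) fails, some $T\in\mathcal T$ has $\mathbb E[T\varphi(T)]=\infty$, and the resulting additive oracle has tail $T$. Under this oracle, weak convergence forces uniqueness and strong convergence forces well-posedness. □

By the duality results of Asplund and Rockafellar [20], the last two conditions say that the conjugate of $F$ is everywhere Gâteaux differentiable and everywhere Fréchet differentiable, respectively.

**Example 3.6.** Let $H=\ell^2$, let $f(x)=\frac12\sum_m x_m^2/m^2$, and let $g$ be the indicator of the unit ball. The gradient of $f$ is $1$-Lipschitz. Since $f$ is strictly convex, every $F_v$ has exactly one minimizer. So Algorithm 3.1 with $\beta_k=\sqrt k$ and $\tau_k=k^{1/8}$, which has the optimal speed $k^{-1/2}$, solves all $F_v$ weakly under every integrable tail.

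On the other hand, the unit coordinate vectors form a minimizing sequence for $F$, so $\rho_F(0)=1$. Take any method that solves this class weakly. By Theorem 3.4 there is an integrable additive noise under which, on $F$ itself, the solution is $0$ and

$$x^k\rightharpoonup0,\qquad\limsup_k\|x^k\|\ge1\qquad\text{almost surely.}$$

We next determine how fast a convergent method can be.

**Theorem 3.7.** *Let $(r_k)$ be a positive sequence.*

(i) *Let $1<p<2$. A method with speed $(r_k)$ that solves all problems strongly, for all tails with $\mathbb ET^p<\infty$, exists if and only if*

$$\liminf_{k\to\infty}k^{1-1/p}r_k>0. \tag{3.10}$$

*More precisely, suppose that (3.10) fails and that a method has speed $(r_k)$. Let $x^0=0$, let $g$ be the indicator of the unit ball, and let $\partial f$ have a bounded Borel selection $f'$ on the ball. Then (3.9) holds almost surely for some additive oracle with $\mathbb E\|\xi\|^p<\infty$.*

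(ii) *If $r_k/\sqrt{L_k/k}\to\infty$, some method with speed $(r_k)$ solves all problems strongly, for all tails with $\mathbb ET^2<\infty$. If $r_k/\sqrt{L_k/k}\to0$, no method with speed $(r_k)$ solves all problems with bounded oracles, even weakly.*

*Proof.* **Step 1** Prove the existence statements. Under (3.10), use Theorem 3.1(i)(b) and (iii). For (ii), choose a nondecreasing sequence $c_k\to\infty$ with $c_1=1$, $c_{k+1}-c_k\le1/k$ and $c_k=O(kr_k/\ell_k)$. Then $\beta_k=c_k\ell_k$ has positive increments tending to zero, and $\beta_k/k=O(r_k)$. Apply Theorem 3.1(i)(c) and (iii).

**Step 2** Prove the lower bound in (i). Let $(z_j)$ visit each point of a countable dense set infinitely often. We construct the data of Lemma 3.2. Given $\zeta_{j-1}$, put $M=\sup\|f'\|+\sup\|\zeta_{j-1}\|+1$. For an integer $N$, put

$$\varepsilon=j2^jC_Mr_N+\frac1N,\qquad\pi=\frac{2^{-j}}N,\qquad h=\frac{2\varepsilon}\pi1_{(\pi/2,\pi)} .$$

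Then $\pi\le\varepsilon$, $\int h=\varepsilon$ and

$$\int h^p=2^{(j+1)(p-1)}\big(N^{1-1/p}\varepsilon\big)^p .$$

Since (3.10) fails, we can choose $N=N_j\ge j$ so that $\varepsilon\le\frac12$, $\zeta_{j-1}$ vanishes on $(0,2\varepsilon)$, and $\int h^p\le2^{-j}$.

Now choose $a$ and a unit vector $u$ with

$$F(a)\le\min F+\varepsilon/j,\qquad\langle u,a-z_j\rangle\ge\rho_F(z_j)-1/j .$$

Let $U_j=\{x:\langle u,x-a\rangle>-2/j\}$, and apply (3.7) in the direction $-u$. Then $f'+\zeta_j'$ is an oracle for $F_{-\varepsilon u}$, bounded by $M$. Lemma 2.7 and Markov's inequality give

$$\mathbb P_{\zeta_j'}(x^N\notin U_j)\le\frac{jC_Mr_N}{\varepsilon}\le2^{-j}.$$

Lemma 3.2 yields a mean zero $\xi$ with $\mathbb E\|\xi\|^p\le\sum_j(\varepsilon_j+2^{-j})<\infty$. Almost surely, $\|x^{N_j}-z_j\|\ge\rho_F(z_j)-3/j$ for all large $j$. This gives (3.9). Taking $f=0$ shows that (3.10) is necessary.

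**Step 3** Prove the lower bound in (ii). Work on the unit ball with $x^0=0$, and fix a unit vector $u$. Let $\mathbb P_\varepsilon$ refer to $f=-\varepsilon\langle u,\cdot\rangle$ with the oracle $-Zu$, where $Z=\pm1$ and $\mathbb EZ=\varepsilon$. The likelihood ratio of $N$ answers with respect to $\mathbb P_0$ is $\prod_{i\le N}(1+\varepsilon Z_i)$, whose second moment is $(1+\varepsilon^2)^N$. So, for an event $E$ determined by these answers and the seed, the Cauchy–Schwarz inequality gives

$$|\mathbb P_\varepsilon(E)-\mathbb P_0(E)|^2\le e^{N\varepsilon^2}-1,\qquad\mathbb P_\varepsilon(E)^2\le e^{N\varepsilon^2}\,\mathbb P_0(E). \tag{3.11}$$

Suppose that the method has speed $r_k=o(\sqrt{L_k/k})$ and that $t_k=\langle u,x^k\rangle$ converges $\mathbb P_0$-almost surely. Replacing $u$ by $-u$ if necessary, we have $\mathbb P_0(\lim t_k\le0)\ge\frac12$. Put $N_j=j!$ and $\varepsilon_j=\sqrt{\ln j/N_j}$. There is $j_0$ with

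$$\mathbb P_0\big(t_{N_i}<\tfrac12\text{ for all }i\ge j_0\big)\ge\tfrac13 .$$

For $j>j_0$, consider the pairwise disjoint events

$$E_j=\{t_{N_i}<\tfrac12\text{ for }j_0\le i<j\}\cap\{t_{N_j}\ge\tfrac12\}.$$

Since $N_{j-1}\varepsilon_j^2\to0$, the first inequality in (3.11) shows that the first event in this intersection has $\mathbb P_{\varepsilon_j}$-probability at least $\frac13-o(1)$. On $\{t_{N_j}<\frac12\}$ the objective error is at least $\varepsilon_j/2$. Since $L_{N_j}=O(\ln j)$, we get

$$\mathbb P_{\varepsilon_j}\big(t_{N_j}<\tfrac12\big)\le2C_1r_{N_j}/\varepsilon_j\to0 .$$

Hence $\mathbb P_{\varepsilon_j}(E_j)\ge\frac14$ for large $j$. The second inequality in (3.11) now gives $\mathbb P_0(E_j)\ge1/(16j)$ for large $j$. This is impossible for disjoint events. □

Part (i) applies in particular to Example 3.6. There weak convergence is available at speed $k^{-1/2}$ under all integrable tails, whereas strong convergence under $p$-th moments already limits the speed to $k^{-(1-1/p)}$.

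## 4 Application to Signal Recovery

The experiments in [5] concern the recovery of a signal from a noisy linear measurement. Suppose that the measurement can be repeated:

$$y_k=Ax+\xi_k,\qquad k=1,2,\dots \tag{4.1}$$

Here $\|x\|\le1$, and $A:H\to H$ is a known bounded injective linear operator whose range is not closed. The errors are independent copies of a mean zero vector $\xi$ of unknown law.

Bakushinskii [21] showed that, for deterministic errors, such an equation cannot be regularized without knowledge of the noise level. Harrach, Jahn and Potthast [22] showed that repeated measurements with finite variance remove this obstruction. We can say exactly which tail assumptions remove it.

**Theorem 4.1.** *Let $\mathcal T$ be a nonempty family of nonnegative integrable random variables. In (4.1), allow all signals with $\|x\|\le1$ and all mean zero errors with $\|\xi\|\preceq C(1+T)$ for some $C>0$ and $T\in\mathcal T$.*

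(i) *Some estimator always converges weakly to $x$, almost surely.*

(ii) *If $\mathcal T$ has a common gauge, some estimator always converges to $x$ in norm, almost surely.*

(iii) *If $\mathcal T$ has no common gauge, no estimator always converges to $x$ in norm, even in probability.*

*Proof.* Let $f(w)=\frac12\|A(w-x)\|^2$, and let $g$ be the indicator of the unit ball. The only minimizer is $x$, and $A^*(Aw-y_k)$ is an oracle with tail $T$. So (i) and (ii) follow from Theorem 3.1.

For (iii), suppose that such an estimator $(x^k)$ exists. Since $A$ is injective and not bounded below, there are unit vectors $u_m$ with $0\ne Au_m\to0$. Data drawn from a step function with mean $Au_m$ are measurements of the signal $u_m$ with bounded errors. Hence Lemma 3.3 applies with $v_{j,m}=Au_m$ and $U_{j,m}=\{w:\|w\|>\frac12\}$.

Its gauge is not common to $\mathcal T$. We therefore obtain an allowed error $\xi$ for which, almost surely, $\|x^{N_j}\|>\frac12$ for all large $j$ when the signal is $0$. This contradicts convergence in probability. □

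## 5 Conclusions

For convex minimization with sampled gradients in a separable Hilbert space, a family of tail bounds allows almost sure strong convergence on all solvable problems exactly when it has a common superlinear moment. Without one, weak and strong convergence separate on quadratic problems, and no projection, viscosity or linesearch step can close the gap. Under $p$-th moments with $1<p<2$, strong convergence is possible, and the best compatible speed is exactly $k^{-(1-1/p)}$.

Two points are left open. For finite variance, Theorem 3.7 does not decide whether the speed $(\ln\ln k/k)^{1/2}$ itself can be attained. Also, our criterion concerns classes defined by the size of the noise, and it does not cover classes defined by further structure such as symmetry.

## References

[1] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Analysis 57 (2004) 35-61.

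[2] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Mathematics of Operations Research 26 (2001) 248-264.

[3] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, Journal of Mathematical Analysis and Applications 279 (2003) 372-379.

[4] J.Y. Bello Cruz, T.T.A. Nghia, On the convergence of the forward-backward splitting method with linesearches, Optimization Methods and Software 31 (2016) 1209-1238.

[5] K. Kankam, N. Pholasa, P. Cholamjiak, Hybrid forward-backward algorithms using linesearch rule for minimization problem, Thai Journal of Mathematics 17 (2019) 607-625.

[6] P.L. Combettes, J.-C. Pesquet, Stochastic approximations and perturbations in forward-backward splitting for monotone operators, Pure and Applied Functional Analysis 1 (2016) 13-37.

[7] C. Geiersbach, G.Ch. Pflug, Projected stochastic gradients for convex constrained problems in Hilbert spaces, SIAM Journal on Optimization 29 (2019) 2079-2099.

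[8] J. Koshal, A. Nedić, U.V. Shanbhag, Regularized iterative stochastic approximation methods for stochastic variational inequality problems, IEEE Transactions on Automatic Control 58 (2013) 594-609.

[9] V. Colao, K.R. Foglia, On the convergence of HalpernSGD, arXiv:2601.18906 (2026).

[10] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[11] H.H. Nguyen, Q.D.T. Nguyen, D.A. Nguyen, S.T. Maguluri, Almost sure convergence of stochastic approximation: an interplay of noise and step size, arXiv:2602.10580 (2026).

[12] Z. Liu, In-expectation convergence of stochastic gradient methods under heavy-tailed noise, arXiv:2606.00520 (2026).

[13] Yu. Nesterov, Primal-dual subgradient methods for convex problems, Mathematical Programming 120 (2009) 221-259.

[14] L. Xiao, Dual averaging methods for regularized stochastic learning and online optimization, Journal of Machine Learning Research 11 (2010) 2543-2596.

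[15] R.R. Bahadur, L.J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, Annals of Mathematical Statistics 27 (1956) 1115-1122.

[16] A. Dembo, Y. Peres, A topological criterion for hypothesis testing, Annals of Statistics 22 (1994) 106-117.

[17] R.H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, Annals of Mathematical Statistics 35 (1964) 36-72.

[18] Y. Yang, Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation, Biometrika 92 (2005) 937-950.

[19] D.A. Freedman, On tail probabilities for martingales, Annals of Probability 3 (1975) 100-118.

[20] E. Asplund, R.T. Rockafellar, Gradients of convex functions, Transactions of the American Mathematical Society 139 (1969) 443-467.

[21] A.B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, USSR Computational Mathematics and Mathematical Physics 24 (4) (1984) 181-182.

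[22] B. Harrach, T. Jahn, R. Potthast, Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution, Numerische Mathematik 145 (2020) 581-603.
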